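\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}

\title{\bf The Price of Posterior Averaging in Stochastic Optimal Control with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case finite-sample accuracy of the Bayesian Bellman equation of Milz, Shapiro, and Zhou, which replaces the law of the randomness given a Markovian context by its posterior predictive law. Costs lie in $[0,1]$. Errors are evaluated at the current context, averaged over the prior, and divided by the effective horizon $H$. Suppose that $N$ observations carry at most $\II\ge1$ nats about the parameter, from any initial context, and that the context chain mixes in separation within $\tau\le H$ steps. With $\rho=H\II/N$, the worst-case value error and regret have order $\min\{1,\sqrt\rho+\rho\tau/\log(e\tau)\}$. The optimal order is $\min\{1,\sqrt\rho\}$, and posterior sampling attains it. For chains with at most $K$ contexts and no mixing assumption, the same bounds hold with $\rho=(K+H\sqrt K)\II/N$ and $H$ in place of $\tau$. In that case we show that the extra term is necessary when $K\ge H^2\II$.
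\end{abstract}

\section{Introduction}

In stochastic control with side information, an observed context determines the law of the randomness that drives the system. When this law is unknown, a natural Bayesian approach averages it over the posterior and inserts the average into the Bellman equation. Shapiro, Zhou, Lin, and Wang \cite{SZLW} developed this approach without contexts. Milz, Shapiro, and Zhou \cite{MSZ} extended it to contexts that form a finite Markov chain. They proved that the resulting value function is uniformly consistent and, under further hypotheses, asymptotically normal at rate $N^{-1/2}$. These theorems concern one fixed model as $N\to\infty$. They do not say how many observations are needed, or whether averaging makes good use of the posterior.

Finite-sample results are available in neighboring settings. For one-stage decisions with bounded loss and independent data, Xu and Raginsky \cite{XR} bound the Bayes excess risk by a multiple of $\sqrt{\II/N}$, where $\II$ is the mutual information between the parameter and the data. Han, Jana, and Wu \cite{HJW} use a related reduction to predict stationary Markov chains. For Markov decision processes with exogenous inputs, Pla et al.\ \cite{Pla} give minimax sample complexities for independent contexts, and Maran et al.\ \cite{Maran} bound cumulative regret for Markovian inputs. The main alternative to averaging is posterior sampling \cite{Strens,ORV}, which plans with one draw from the posterior. It is usually motivated by exploration, which plays no role here, and the experiments in \cite{SZLW} favor averaging.

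In this paper, we show that persistent contexts make averaging worse than sampling in the worst case, and we find the size of the loss. Suppose that a regime lasts about $\tau$ stages and has posterior probability $1/\tau$ of being bad. The Bayesian Bellman equation in effect redraws the parameter at every stage, so it expects trouble during the regime with constant probability. Yet settling whether the regime is bad takes only about $\log(e\tau)/\tau$ nats. A model can therefore contain $\tau/\log(e\tau)$ such regimes per nat. We turn this observation into a lower bound and prove that nothing worse can happen.

It is classical that planning in the posterior mean model need not be Bayes optimal (see, e.g., \cite{Duff}). To our knowledge, the order of the resulting loss had not been determined. Our contributions are the following, for the bounded costs and prior-averaged errors defined in Section~\ref{sec:problem}.
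\begin{itemize}
\item For chains that mix within $\tau\le H$ steps, we find the worst-case error of the Bayesian Bellman equation and of the best rule, up to universal constants. At a fixed small accuracy, the former needs of order $\tau/\log(e\tau)$ times as many observations. The examples are Gaussian regression models that satisfy the consistency assumptions of \cite{MSZ}.
\item For the same chains, we show that the loss affects every deterministic rule that uses the statistical model and the past data only through the posterior predictive densities.
\item For arbitrary chains with at most $K$ contexts, we show that the best rule needs of order $(K+H\sqrt K)\II$ observations. Averaging costs a further factor of order at most $H/\log(eH)$, which is attained when $K\ge H^2\II$.
\end{itemize}

\section{Problem Statement}\label{sec:problem}

We use the control model of \cite{MSZ}. The state evolves by $x_{t+1}=F(x_t,u_t,\xi_t)$, and the objective is the expectation of $\sum_{t\ge1}\gamma^{t-1}c(x_t,u_t,\xi_t)$. Here $\gamma\in(0,1)$, the maps $F$ and $c$ are measurable, and $0\le c\le1$. The contexts $\eta_t$ form a Markov chain on a finite set $\HH$, with known transition matrix $\varpi$ and deterministic $\eta_1$. The parameter $\theta\in\Theta$ is drawn from a prior, independently of the contexts. Given $\theta$ and the contexts, the $\xi_t$ are independent with densities $f(\cdot|\eta_t,\theta)$. The control $u_t$ is chosen after $\eta_t$ is observed and before $\xi_t$ is. We call this collection a \emph{model}, and we put
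\[
H=\frac1{1-\gamma},\qquad \psi(m)=\frac{m}{\log(em)}\quad(m\ge1).
\]
The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

For a conditional density $q$, let $V_q^\pi(x,h)$ be the expected cost of a policy $\pi$ from state $x$ and context $h$ when $\xi_t\sim q(\cdot|\eta_t)$. The optimal value $V_q^*=\inf_\pi V_q^\pi$ solves
\begin{equation}\label{bell}
V(x,h)=\inf_u\bbe_{\xi\sim q(\cdot|h)}\Big[c(x,u,\xi)+\gamma\sum_{h'}\varpi_{h,h'}V(F(x,u,\xi),h')\Big].
\end{equation}
We write $V_\theta^\pi$ and $V_\theta^*$ when $q=f(\cdot|\cdot,\theta)$. Statements about optimal policies presume that measurable minimizers exist.

\paragraph{Rules and their errors.}
A \emph{rule} observes $\{(\xi_i,\eta_i)\}_{i=1}^N$ and the current context $\eta_{N+1}$. It returns a value estimate $\hat V(\cdot)\in[0,H]$ and a policy $\hat\pi$. The rule may know the model and may randomize, and the policy may be history dependent. Its value error and regret are
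\begin{equation}\label{errors}
\frac1H\,\bbe\sup_x\big|\hat V(x)-V_\theta^*(x,\eta_{N+1})\big|
\qquad\text{and}\qquad
\frac1H\,\bbe\sup_x\big(V_\theta^{\hat\pi}-V_\theta^*\big)(x,\eta_{N+1}),
\end{equation}
with outer expectations if necessary. We let $\Err$ stand for either quantity. We evaluate at the current context because other contexts may be visited arbitrarily rarely.

The \emph{Bayesian rule} of \cite{MSZ} returns the value and an optimal policy of \eqref{bell} with $q=\bar f_N$, where
\[
\bar f_N(\cdot|h)=\int_\Theta f(\cdot|h,\vartheta)\,\mathsf P_N(\mathrm d\vartheta)
\]
and $\mathsf P_N$ is the posterior. \emph{Posterior sampling} does the same with $q=f(\cdot|\cdot,\theta')$ for one draw $\theta'\sim\mathsf P_N$.

\paragraph{Classes of models.}
We measure the statistical size of a model by
\[
\II_N=\max_{h\in\HH}I_h(\theta;\xi_1,\dots,\xi_N\,|\,\eta_1,\dots,\eta_N),
\]
where $I_h$ is the conditional mutual information when the chain starts at $h$. We say that the chain \emph{mixes within $\tau$ steps} if it has a stationary law $\nu$ such that $\varpi^\tau(h,h')\ge\nu(h')/2$ for all $h,h'$. This is mixing in separation distance \cite{LP}.

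\begin{definition}
A model is \emph{Gaussian} if $\Theta\subset\mathbb R^s$ is a cube, $\xi_t=A(\eta_t)\theta+\varepsilon_t$ with standard normal $\varepsilon_t$, and $\theta\mapsto(A(h)\theta)_{h\in\HH}$ is injective. It is \emph{regular} if, in addition, the chain is irreducible and aperiodic and the prior has a density that is bounded and bounded away from zero on $\Theta$.
\end{definition}

Regular models satisfy Assumptions 3.1 and 3.2 of \cite{MSZ} at every interior parameter. If $\|A(h)\|\le1$ and $\|\theta\|_2\le R$, the Gaussian channel bound gives $\II_N\le\frac s2\log(1+NR^2/s)$. Thus $\II_N$ plays the role of an effective dimension. We can now state our results.

\begin{theorem}[Mixing contexts]\label{thm:mix}
Let $N\ge1$ and $1\le\tau\le H$ be integers, let $\II\ge1$, and put $\rho=H\II/N$. Consider the models with $\II_N\le\II$ whose chain mixes within $\tau$ steps.
\begin{enumerate}
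\item[\rm(i)] In all of them, posterior sampling has $\Err\lesssim\min\{1,\sqrt\rho\}$. In some regular one, every rule has $\Err\gtrsim\min\{1,\sqrt\rho\}$.
\item[\rm(ii)] In all of them, the Bayesian rule has $\Err\lesssim\min\{1,\sqrt\rho+\psi(\tau)\rho\}$. In some regular one, it has $\Err\gtrsim\min\{1,\sqrt\rho+\psi(\tau)\rho\}$.
\end{enumerate}
\end{theorem}

For a small target error $\epsilon$, the required sample sizes are therefore of order
\[
\frac{H\II}{\epsilon^2}\quad\text{for the best rule},\qquad
\frac{H\II}{\epsilon^2}+\frac{\tau}{\log(e\tau)}\,\frac{H\II}{\epsilon}\quad\text{for the Bayesian rule}.
\]
With one context or independent contexts, $\tau=1$ and the Bayesian rule has the optimal order. The loss is caused by the persistence of the side information.

Call a deterministic rule \emph{predictive} if it depends on the prior, the family $f$, and $\{(\xi_i,\eta_i)\}_{i=1}^N$ only through $\bar f_N$. For example, it may shorten the horizon, or solve a distributionally robust problem with a preset radius around $\bar f_N$.

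\begin{proposition}\label{prop:pred}
In the setting of Theorem~\ref{thm:mix}, every predictive rule has $\Err\gtrsim\min\{1,\sqrt\rho+\psi(\tau)\rho\}$ in some model of the class, not necessarily a regular one.
\end{proposition}

Our second theorem drops the mixing assumption and bounds the number of contexts instead.

\begin{theorem}[Arbitrary contexts]\label{thm:size}
Let $N,K\ge1$ be integers, let $\II\ge1$, and put $\rho=(K+H\sqrt K)\II/N$. Consider the models with $\II_N\le\II$ and $|\HH|\le K$.
\begin{enumerate}
\item[\rm(i)] In all of them, posterior sampling has $\Err\lesssim\min\{1,\sqrt\rho\}$. In some regular one, every rule has $\Err\gtrsim\min\{1,\sqrt\rho\}$.
\item[\rm(ii)] In all of them, the Bayesian rule has $\Err\lesssim\min\{1,\sqrt\rho+\psi(H)\rho\}$. If $K\ge H^2\II$, then in some regular one it has $\Err\gtrsim\min\{1,\sqrt\rho+\psi(H)\rho\}$.
\end{enumerate}
\end{theorem}

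\begin{remark}
The upper bounds in Theorem~\ref{thm:size} need no irreducibility, aperiodicity, smoothness, or identifiability. All our upper bounds are averages over the prior, and they concern the policy computed at stage $N+1$. The lower bounds also apply when the policy is recomputed at each stage, because only the first control matters in the examples. The examples depend on $N$, so they do not conflict with the limit theorems of \cite{MSZ}. We do not determine the exact worst-case order of the Bayesian rule for all $K<H^2\II$.
\end{remark}

\section{Lower bounds}

We build our examples with finitely supported priors and then perturb them. Let $\mathsf M$ be a Gaussian model with such a prior, and let $U$ be an independent uniform point of $\Theta$. For $\delta\in(0,1)$, let $\theta_\delta=U$ with probability $\delta$, and $\theta_\delta=(1-\delta)\theta+\delta U$ otherwise. The model $\mathsf M_\delta$ has the law of $\theta_\delta$ as its prior. It keeps the chain if that is irreducible and aperiodic, and otherwise uses the transition probabilities $(1-\delta)\varpi_{h,h'}+\delta/|\HH|$. Then $\mathsf M_\delta$ is regular.

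\begin{lemma}\label{lem:reg}
As $\delta\downarrow0$, the following statements hold.
\begin{enumerate}
\item[\rm(i)] The upper limit of $\II_N$ in $\mathsf M_\delta$ is at most the entropy of the prior of $\mathsf M$.
\item[\rm(ii)] The errors of any fixed map from observations to $(\hat V,\hat\pi)$, possibly randomized, differ in $\mathsf M$ and $\mathsf M_\delta$ by $o(1)$, uniformly over such maps.
\item[\rm(iii)] For each data sequence, the densities $\bar f_N(\cdot|h)$ of $\mathsf M_\delta$ converge in $L^1$ to those of $\mathsf M$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:reg}. Below we repeatedly use that $\gamma^{n-1}\ge1/e$ for $n\le H$.

\subsection{A lower bound for all rules}

The next lemma uses the hypercube method of Assouad \cite{Assouad}.

\begin{lemma}\label{lem:all}
Let $1\le n\le H$ be an integer, let $\bar N>0$, and mark some contexts of a chain as informative. Suppose that the following event has probability at least $3/4$: at most $\bar N$ of $\eta_1,\dots,\eta_N$ are informative, and the chain started at $\eta_{N+1}$ is surely informative at its first $n$ stages. Then there is a Gaussian model $\mathsf M$ with this chain such that, for small $\delta$, the model $\mathsf M_\delta$ has $\II_N\le\II$ and every rule has $\Err\gtrsim\min\{1,(n\II/\bar N)^{1/2}\}$ in it.
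\end{lemma}

\begin{proof}
Let $s=\lfloor\II\rfloor$ and $a=\min\{\bar N^{-1/2},(ns)^{-1/2}\}$. Let $\theta$ be uniform on the vertices of $[-a,a]^s$, so that its entropy is $s\log2<\II$. Let $A(h)$ be the identity at informative contexts and zero elsewhere.

In a distinguished state $x_0$, the control commits to a vector $v\in\{-1,1\}^s$. Controls have no other effect. The state records $v$, the elapsed time capped at $n$, and the sum of $v^\top\xi_t$ over the first $n$ stages. The cost is zero before stage $n$. From stage $n$ on, it is the indicator that this sum is negative. Let $x_v$ be the state in which $v$ is committed and the time and the sum are zero. On the event in the statement,
\[
V_\theta^*(x_v,\eta_{N+1})=H\gamma^{n-1}\Phi\big(-\sqrt{n/s}\;v^\top\theta\big),
\]
where $\Phi$ is the standard normal distribution function. The value at $x_0$ is the minimum over $v$.

The argument of $\Phi$ lies in $[-1,1]$. Hence each coordinate of $v$ whose sign differs from that of $\theta$ adds at least $2e^{-1}\Phi'(1)a\sqrt{n/s}$ to the normalized regret at $x_0$. Given the contexts, any guess of a sign is wrong with probability at least $\Phi(-a\bar N^{1/2})\ge\Phi(-1)$. The expected normalized regret at $x_0$ is therefore $\gtrsim a\sqrt{ns}$.

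Given $\hat V$, committing to a minimizer of $\hat V(x_v)$ has regret at $x_0$ at most twice the value error. So the value error obeys the same bound. Lemma~\ref{lem:reg} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:mix}(i) and~\ref{thm:size}(i)]
A single informative context, with $n=\lfloor H\rfloor$ and $\bar N=N$, gives Theorem~\ref{thm:mix}(i) and the case $K=1$ of Theorem~\ref{thm:size}(i).

For $K\ge2$ we use a cycle and a birth chain, like the extremal chains for hitting times in \cite{NPZ}. First, take a deterministic cycle of length $K$ whose only informative context occurs at stage $N+1$. With $n=1$ and $\bar N=N/K$, we obtain the bound $\min\{1,(K\II/N)^{1/2}\}$. This suffices if $N<3K$.

If $N\ge3K$, put $k=K-1$ and $\mu=N/(1+2/\sqrt k)\ge k$. Let the chain pass through $k$ uninformative contexts in order, leaving each with probability $k/\mu$ per step, and then be absorbed in an informative context. The number $S$ of steps until absorption has mean $\mu$ and variance at most $\mu^2/k$. By Chebyshev's inequality, $N-4N/\sqrt k\le S\le N$ with probability at least $3/4$. Taking $n=\lfloor H\rfloor$ and $\bar N=4N/\sqrt k$ gives the bound $\min\{1,(H\sqrt K\II/N)^{1/2}\}$. The larger of the two bounds proves the claim.
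\end{proof}

\subsection{A lower bound for posterior averaging}

In this subsection, $n=\lfloor H\rfloor$. Let $m$ be an integer with $160\le m\le n$, and put $M=\lfloor\psi(m)\II\rfloor$. We consider chains in which each context either is \emph{neutral} or belongs to one of $M$ nonempty \emph{regimes}. A regime is \emph{new} if it contains none of $\eta_1,\dots,\eta_N$.

\begin{lemma}\label{lem:rare}
Let $\alpha\in(0,1]$, and let $E$ be an event determined by $\eta_1,\dots,\eta_{N+1}$. Suppose that on $E$, conditionally on these contexts,
\begin{enumerate}
\item[\rm(a)] with probability at least $\alpha/14$, at least $m/2$ of the stages $N+1,\dots,N+n$ are spent in new regimes;
\item[\rm(b)] the expected number of distinct regimes met in these stages is at most $\alpha$.
\end{enumerate}
Then there is a Gaussian model $\mathsf M$ with this chain, finitely many states, and two controls such that, for small $\delta$, the model $\mathsf M_\delta$ has $\II_N\le\II$ and its Bayesian rule has $\Err\ge\alpha\bbp(E)/500$.
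\end{lemma}

\begin{proof}
Let $\xi=\theta_j+\varepsilon$ in regime $j$ and $\xi=\varepsilon$ in neutral contexts, with $\Theta=[0,b]^M$. The coordinates $\theta_j$ are independent, and each equals $b$ with probability $1/m$ and $0$ otherwise. The entropy of the prior is less than $M\log(em)/m\le\II$. Call $\{\xi>b/2\}$ a \emph{breakdown}, and choose $b$ so large that $\Phi(-b/2)\le\alpha/(nm)$.

In a distinguished state $x_0$, the control either buys or declines insurance. Controls have no other effect. The cost is zero before stage $n$. From stage $n$ on, it is $\kappa=\alpha/40$ if insurance was bought. Otherwise it is the indicator of a breakdown during the first $n$ stages. Let $B_q(h)$ be the probability of such a breakdown from context $h$ under the density $q$. The two controls have the values
\[
H\gamma^{n-1}\kappa\qquad\text{and}\qquad H\gamma^{n-1}B_q(h).
\]

We compare the true and the predictive breakdown probabilities. Since $\theta$ is independent of the contexts, (b) and a union bound give, on $E$,
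\begin{equation}\label{true}
\bbe\big[B_\theta(\eta_{N+1})\,\big|\,\eta_1,\dots,\eta_{N+1}\big]\le\frac\alpha m+n\Phi(-b/2)\le\frac{2\alpha}m\le\frac\kappa2 .
\end{equation}
In a new regime, the posterior of $\theta_j$ equals its prior, so $\bar f_N$ gives a breakdown probability of at least $1/m$ per stage. In \eqref{bell} the stages are independent given the contexts. Hence (a) yields, on $E$,
\begin{equation}\label{pred}
B_{\bar f_N}(\eta_{N+1})\ge\frac\alpha{14}\big(1-e^{-1/2}\big)>\frac\alpha{36}>\kappa .
\end{equation}

Let $E_\delta$ be the set of observations in $E$ for which $B_{\bar f_N}(\eta_{N+1})>\alpha/36$ when computed in $\mathsf M_\delta$. By \eqref{pred}, Lemma~\ref{lem:reg}(iii), and dominated convergence, $\bbp(E\setminus E_\delta)\to0$ in $\mathsf M$. Consider the two properties
\begin{equation}\label{bad}
\hat\pi\text{ buys insurance at $x_0$ on }E_\delta,\qquad\quad
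\hat V(x_0)\ge\tfrac34H\gamma^{n-1}\kappa\ \text{ on }E_\delta .
\end{equation}
We have $V_\theta^*(x_0,h)\le H\gamma^{n-1}B_\theta(h)$. By \eqref{true}, the first property forces the regret in $\mathsf M$, and the second forces the value error in $\mathsf M$, to be at least
\[
\gamma^{n-1}\big(\tfrac14\kappa\,\bbp(E)-\bbp(E\setminus E_\delta)\big)\ge\frac{\alpha\bbp(E)}{160e}-o(1).
\]
By Lemma~\ref{lem:reg}(ii), for small $\delta$ each property forces the corresponding error in $\mathsf M_\delta$ to be at least $\alpha\bbp(E)/500$, whatever the rule. The Bayesian rule of $\mathsf M_\delta$ has both properties. The bound on $\II_N$ follows from Lemma~\ref{lem:reg}(i).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mix}(ii)]
In view of part (i), it suffices to obtain the bound $\min\{1,\psi(\tau)\rho\}$, and we may assume $\tau\ge160$. Take $m=\tau$ and $\HH=\{0,1,\dots,M\}$. The context $0$ is neutral, each other context is a regime, and $\eta_1=0$. Put
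\[
\omega=\frac\tau8\min\Big\{\frac1N,\frac1{nM}\Big\},\qquad
\alpha=\frac{nM\omega}\tau=\frac18\min\Big\{\frac{nM}N,1\Big\}.
\]
Let $\nu(j)=\omega$ for $j\ge1$ and $\nu(0)=1-M\omega\ge7/8$. At each step, the context is redrawn from $\nu$ with probability $1/\tau$ and is otherwise unchanged. This chain is irreducible, aperiodic, and reversible, and it mixes within $\tau$ steps.

Let $E$ be the event that $\eta_{N+1}=0$ and at least half of the regimes are new. A given regime fails to be new with probability at most $N\omega/\tau\le1/8$. Markov's inequality gives $\bbp(E)\ge1-1/8-1/4=5/8$.

On $E$, the expected number of draws of a regime in the next $n-1$ steps is at most $\alpha$, which is (b). Each step draws a new regime with probability at least $\alpha/(2n)$. This happens within $\lfloor n/2\rfloor$ steps with probability at least $1-e^{-\alpha/6}\ge\alpha/7$. With probability at least $1/2$, the following $\lceil\tau/2\rceil-1$ steps contain no redraw. This gives (a). Since $\alpha\gtrsim\min\{1,\psi(\tau)\rho\}$, Lemma~\ref{lem:rare} proves the claim.
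\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pred}]
Again it suffices to take $\tau\ge160$ and to prove $\Err\gtrsim\alpha$, with $\mathsf M_\delta$ as in the preceding proof. If the rule has the relevant property in \eqref{bad}, we are done. Otherwise it violates the property at context $0$ for some predictive density $q$ with $B_q(0)>\alpha/36$.

Keep the chain and the control problem, and let $f(\cdot|\cdot,\theta)=q$ for all $\theta$. In this model $\II_N=0$ and $\bar f_N=q$. Moreover, $\eta_{N+1}=0$ with probability at least $7/8$, and then the rule gives the same output as before. Now insurance is optimal. Declining it has normalized regret at least $\gamma^{n-1}(\alpha/36-\alpha/40)$. A report below $\frac34H\gamma^{n-1}\kappa$ has normalized error at least $\gamma^{n-1}\kappa/4$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:size}(ii)]
We may assume $n\ge160$, and we take $m=n$. The chain adapts the cycle with detours in \cite[Claim 5.1]{NPZ}, which builds on an example of Kozma and Zeitouni. Let $L=\lfloor K/2\rfloor>n$ and $\omega=\min\{1/M,L/(2N)\}$. The neutral contexts form a cycle with phases $1,\dots,L$, started so that stage $N+1$ has phase $1$. Whenever the chain is about to enter phase $1$, it takes detour $j$ with probability $\omega$, for $j=1,\dots,M$. Detour $j$ is a separate copy of phases $1,\dots,n$, forms regime $j$, and then rejoins the cycle. Since $K\ge H^2\II$ and $M\le n\II/6$, there are $L+Mn\le K$ contexts.

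Let $E$ be the event that a new regime is entered at stage $N+1$. Then (a) and (b) hold with $\alpha=1$. There are at most $N/L$ earlier opportunities for a detour, so
\[
\bbp(E)\ge M\omega\Big(1-\frac{\omega N}L\Big)\ge\frac12\min\Big\{1,\frac{ML}{2N}\Big\}\gtrsim\min\{1,\psi(H)\rho\}.
\]
The last step uses $H\sqrt K\le K$. Lemma~\ref{lem:rare} and part (i) complete the proof.
\end{proof}

\begin{remark}
Remark 1 of \cite{MSZ} suggests replacing the posterior expectation by a risk measure. Suppose that the risk measure is monotone, translation equivariant, zero at zero, and at least the expectation, as conditional value-at-risk is. It then leaves the value of insurance unchanged and can only raise the value of declining. So \eqref{bad} still holds, and the same lower bounds apply.
\end{remark}

\section{Upper bounds}

We first compare a product of posterior averages with the true product law, in terms of mutual information. We then bound the information that the stages after $N$ carry, given the data.

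\subsection{Products of posterior averages}

For densities $G$ and $G'$, let $\mathsf a(G,G')=\int\sqrt{GG'}$ be the affinity and $\mathsf d(G,G')=\|\sqrt G-\sqrt{G'}\|_2$ the Hellinger distance. We use the standard relations
\[
\mathsf d^2=2(1-\mathsf a),\qquad \mathsf a\ge e^{-\KL/2},\qquad \TV\le\mathsf d\le\sqrt{\KL}.
\]
Moreover, $\mathsf d^2$ is convex, $\mathsf a$ is multiplicative over products, and $\mathsf d^2$ and $\TV$ are subadditive over products. The following lemma is the source of the factor $\psi$.

\begin{lemma}\label{lem:product}
Let $\theta,\theta'$ be independent with law $\mu$. Given $\theta$, let $n$ observations be independent with densities $g_{t,\theta}$. Partition them into blocks of size at most $m$, and let $J$ be the sum over the blocks of the mutual information between $\theta$ and the block. Then
\[
\bbe\,\TV\Big(\bigotimes_tg_{t,\theta},\bigotimes_t\int g_{t,\vartheta}\,\mu(\mathrm d\vartheta)\Big)\le5\sqrt J+8\psi(m)J,
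\qquad
\bbe\,\TV\Big(\bigotimes_tg_{t,\theta},\bigotimes_tg_{t,\theta'}\Big)\le2\sqrt J .
\]
\end{lemma}

\begin{proof}
Fix a block. Let $G_\theta$ be its joint density, $\bar G=\int G_\vartheta\,\mu(\mathrm d\vartheta)$, and $\tilde G$ the product of the marginals of $\bar G$. Put $k(\theta)=\KL(G_\theta\|\bar G)$, so that $I=\bbe k(\theta)$ is the information of the block. The triangle inequality through $\bar G$ gives
\begin{equation}\label{tri}
\mathsf d^2(G_\theta,G_{\theta'})\le2k(\theta)+2k(\theta').
\end{equation}
Taking expectations and summing over the blocks proves the second bound. For the first, it suffices by subadditivity to find for each block a density $G'$ with
\begin{equation}\label{goal}
\TV(\tilde G,G')\le8\psi(m)I,\qquad \bbe\,\mathsf d^2(G',G_\theta)\le25I .
\end{equation}
Choose $\theta_0$ with $k(\theta_0)\le I$. By \eqref{tri}, $\bbe\,\mathsf d^2(G_{\theta_0},G_\theta)\le4I$. If $I>\frac14(em)^{-1/2}$, then $G'=G_{\theta_0}$ satisfies \eqref{goal}, because $\sqrt{em}\le2\psi(m)$.

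Suppose now that $I\le\frac14(em)^{-1/2}$, and put $\ell=\frac12\log(em)$. Consider a parameter with $k=k(\theta)\le\ell$, and write $a=\mathsf a(G_\theta,G_{\theta_0})$. By \eqref{tri} and the Cauchy--Schwarz inequality,
\[
1-a\le k+I,\qquad a\ge\mathsf a(G_\theta,\bar G)-\mathsf d(\bar G,G_{\theta_0})\ge e^{-k/2}-\sqrt I\ge\tfrac12e^{-k/2}.
\]
Use the first inequality if $k+I\le1/2$ and the second otherwise. In both cases $-\log a\le2(k+I)$. Since affinities multiply, summing over the block gives
\begin{equation}\label{sumh}
\sum_t\mathsf d^2(g_{t,\theta},g_{t,\theta_0})\le-2\log a\le4(k(\theta)+I).
\end{equation}

Obtain $\mu'$ from $\mu$ by moving the mass of $\{k>\ell\}$, which is at most $I/\ell$, to $\theta_0$. Let $G'$ be the product over the block of the densities $\int g_{t,\vartheta}\,\mu'(\mathrm d\vartheta)$. Then $\TV(\tilde G,G')\le mI/\ell=2\psi(m)I$. Convexity and \eqref{sumh} give $\mathsf d^2(G',G_{\theta_0})\le8I$. As $\sqrt8+2\le5$, we obtain \eqref{goal}.
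\end{proof}

\subsection{Information in future stages}

For finite lists $a$ and $b$ of contexts, let $\iota(b|a)=I(\theta;\xi_b|\xi_a)$. Here $\xi_a$ and $\xi_b$ are observations at the listed contexts, independent given $\theta$. We write $\iota(b)$ if $a$ is empty, and $\eta_{i:j}=(\eta_i,\dots,\eta_j)$. Besides the chain rule, we use that discarding data can only increase this quantity:
\begin{equation}\label{mono}
\iota(b|a,a')\le I(\theta,\xi_{a'};\xi_b|\xi_a)=\iota(b|a).
\end{equation}

\begin{lemma}\label{lem:infomix}
If $\II_N\le\II$, the chain mixes within $\tau$ steps, and $N\ge3\tau$, then
$\bbe\,\iota(\eta_{t:t+\tau-1}|\eta_{1:N})\lesssim\tau\II/N$ for every $t>N$.
\end{lemma}

\begin{proof}
We use Doeblin's splitting. Write $\varpi^\tau(h,\cdot)=\frac12\nu+\frac12R(h,\cdot)$, where $R$ is stochastic and $\nu R=\nu$. Let $k=\lfloor N/(3\tau)\rfloor$. Then $\varpi^u(h,\cdot)\ge(1-2^{-k})\nu$ for $u\ge k\tau$.

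For $i=1,\dots,k$, generate the transition from stage $(2i-2)\tau+1$ to stage $(2i-1)\tau+1$ with a fair coin, using $\nu$ on heads and $R$ on tails. Draw the intermediate contexts from their conditional law given the endpoints. Let $Z$ list the blocks $\eta_{(2i-1)\tau+1:2i\tau}$ that follow heads, and let $L$ be their number. Given the coins, these are independent stationary blocks.

For independent stationary blocks $Z_1,Z_2,\dots$ of length $\tau$, put $\Delta_l=\bbe\,\iota(Z_{l+1}|Z_1,\dots,Z_l)$. By \eqref{mono}, $\Delta_l$ is nonincreasing, and $\Delta_0\le\II$. The chain rule gives $\bbe\sum_{l<L}\Delta_l=\bbe\,\iota(Z)\le\II$. With $l_0=\lceil k/4\rceil$ we have $\bbp(L\ge l_0)\ge1/2$, so $\Delta_{l_0}\le8\II/k$. Hoeffding's inequality gives $\bbp(L<l_0)\le e^{-k/8}$.

Given everything up to stage $2k\tau$, the law of $\eta_t$ dominates $(1-2^{-k})\nu$. A block started at any fixed context has expected information at most $\II$. Hence, by \eqref{mono},
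\[
\bbe\,\iota(\eta_{t:t+\tau-1}|\eta_{1:N})\le\bbe\Delta_L+2^{-k}\II\le\big(8/k+e^{-k/8}+2^{-k}\big)\II\lesssim\tau\II/N.\qedhere
\]
\end{proof}

Without mixing, we follow an idea of Norris, Peres, and Zhai \cite[Lemma 2.1]{NPZ}. They bound hitting probabilities by splitting the path at every time and summing maximal transition probabilities. We apply the same splitting to increments of information. It requires a windowed maximal inequality for chains that need not be reversible. For a matrix $P$, write
\[
P^{u,w}=\frac1w\sum_{a=0}^{w-1}P^{u+a}.
\]

\begin{lemma}\label{lem:max}
For every stochastic matrix $P$ on $K$ states, every state $x$, and all integers $T,W\ge1$,
\[
\sum_z\max_{T\le u\le2T}P^{u,W}(x,z)\lesssim\sqrt K+K/W .
\]
\end{lemma}

This inequality belongs to the circle of hitting-time questions in \cite{NPZ}, and it serves here only as a tool. We give a complete proof in Appendix~\ref{app:max}.

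\begin{lemma}\label{lem:infosize}
If $\II_N\le\II$ and $|\HH|\le K$, then $\bbe\,\iota(\eta_{N+1:N+n}|\eta_{1:N})\lesssim(K+n\sqrt K)\II/N$ for every $n\ge1$.
\end{lemma}

\begin{proof}
Let $r_v(z)$ be the expectation of $\iota(\eta_v|\eta_{1:v-1})$ for the chain started at $z$. The chain rule gives $\sum_{v\le N}r_v(z)\le\II$. For $v\le t$, discarding the first $t-v$ observations gives $r_t(\eta_1)\le\sum_z\varpi^{t-v}(\eta_1,z)r_v(z)$. Summing over $t=N+1,\dots,N+n$ yields, for $v\le N$,
\[
\bbe\,\iota(\eta_{N+1:N+n}|\eta_{1:N})\le n\sum_z\varpi^{N+1-v,n}(\eta_1,z)\,r_v(z).
\]
Average over $v=1,\dots,\lceil N/2\rceil$, and apply Lemma~\ref{lem:max} with $T=\lfloor N/2\rfloor+1$ and $W=n$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:mix} and~\ref{thm:size}]
Let $\sigma$ be independent of everything else, with $\bbp(\sigma=n)=(1-\gamma)\gamma^{n-1}$. Then $V_q^\pi/H$ is the expected cost at stage $\sigma$. This cost is a $[0,1]$-valued function of the first $\sigma$ contexts and observations. Hence, for all $x$ and $\pi$,
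\[
\frac1H\big|V_q^\pi-V_\theta^\pi\big|(x,\eta_{N+1})\le D(q):=
\bbe'\,\TV\Big(\bigotimes_{t=N+1}^{N+\sigma}f(\cdot|\eta_t,\theta),\bigotimes_{t=N+1}^{N+\sigma}q(\cdot|\eta_t)\Big),
\]
where $\bbe'$ averages over $\sigma$ and the contexts after $N+1$. A rule that solves \eqref{bell} with $q$ therefore has $\Err\le2\bbe D(q)$.

Condition on the data, all contexts, and $\sigma=n$. Then $\theta$ has law $\mathsf P_N$, and Lemma~\ref{lem:product} applies with $\mu=\mathsf P_N$. For Theorem~\ref{thm:mix}, we may assume $N\ge3\tau$, since $\Err\le1$. We use $\lceil n/\tau\rceil$ consecutive blocks of length at most $\tau$, and Lemma~\ref{lem:infomix}. For Theorem~\ref{thm:size}, we use one block of length $n$, and Lemma~\ref{lem:infosize}. In both cases
\[
\bbe[J\,|\,\sigma=n]\lesssim(1+n/H)\rho .
\]
Finally, $\psi(n)\le(1+n/H)\psi(H)$ and $\bbe(1+\sigma/H)^2\le5$. Taking expectations in Lemma~\ref{lem:product} and using Jensen's inequality gives all four bounds.
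\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

We have $\bbe\|\theta_\delta-\theta\|_2^2\to0$. Given the contexts, the information between $\theta_\delta$ and the observations is at most the entropy of $\theta$ plus $I(\theta_\delta;\xi_1,\dots,\xi_N|\theta)$. The last term is at most $\frac N2\max_h\bbe\|A(h)(\theta_\delta-\theta)\|_2^2$. This proves (i).

For each fixed $T$, consider the laws of the first $T$ contexts and observations in the two models, given $(\theta,\theta_\delta)$. Their total variation distance tends to zero in probability, uniformly in the initial context. Hence the data can be coupled to agree with probability tending to one. Also, the true values of all policies at all states converge uniformly, in probability, because the stages after $T$ contribute at most $H\gamma^T$. The integrands in \eqref{errors} are bounded by $H$, so (ii) follows.

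The priors converge weakly on the compact set $\Theta$. The likelihood is positive and continuous in $\theta$, and the posterior does not depend on $\varpi$. So the predictive densities converge pointwise, and Scheff\'e's lemma gives (iii). \qed

\section{Proof of Lemma~\ref{lem:max}}\label{app:max}

We first show that transition probabilities vary slowly in time if the chain sees few distinct states per block. The argument uses loop erasure, which \cite{NPZ} use in a different way for reversible chains.

\begin{lemma}\label{lem:smooth}
Let $Q$ be substochastic, and let $X_0=x,X_1,\dots$ be the corresponding killed chain. For integers $w,J\ge1$, let $D$ be the expected sum, over $0\le j<J$, of the number of distinct states visited at times in $[jw,(j+1)w)$. Then, for $u\ge Jw$,
\[
\sum_z\big|Q^{u,w}(x,z)-Q^{u,2w}(x,z)\big|\le\big(\sqrt D+D/w\big)/J .
\]
\end{lemma}

\begin{proof}
Let $|g|\le1$, $v_n=Q^ng$, and $\bar v_n=Q^{n,w}g$, all extended by zero to the cemetery. For $n\ge Jw$, the process $v_{n-t}(X_t)$, $0\le t\le Jw$, is a martingale bounded by one. Its increments $d_t^n=v_{n-t-1}(X_{t+1})-v_{n-t}(X_t)$ satisfy $\bbe\sum_t(d_t^n)^2\le1$. Hence
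\[
e_t=\frac1w\sum_{n=u}^{u+2w-1}|d_t^n|\qquad\text{satisfies}\qquad\bbe\sum_{t<Jw}e_t^2\le4 .
\]

Fix $j<J$ and put $b=jw$. We erase the loops of $X_b,\dots,X_{b+w}$. Let $t_1$ be the last time in $[b,b+w]$ at the state $X_b$. While $t_i<b+w$, let $t_{i+1}$ be the last time in this interval at the state $X_{t_i+1}$. The procedure ends with $t_{\ell+1}=b+w$. The states $X_{t_1},\dots,X_{t_\ell}$ are distinct, and none is the cemetery. So the numbers $\ell$ of the $J$ blocks have expected sum at most $D$.

For $u\le n<u+w$, telescoping gives
\[
v_{n-b-\ell}(X_{b+w})-v_{n-b}(X_b)=\sum_{i=1}^\ell d_{t_i}^{\,n+t_i-b-i+1},\qquad 0\le t_i-b-i+1<w .
\]
Average over $n$, and use $|\bar v_{u-b-\ell}-\bar v_{u-b}|\le2\ell/w$. This yields
\[
\big|\bar v_{u-b}(X_{b+w})-\bar v_{u-b}(X_b)\big|\le\sum_{i=1}^\ell e_{t_i}+\frac{2\ell}w .
\]
The difference on the left has expectation $\bar v_{u+w}(x)-\bar v_u(x)$ for every $j$. Summing over $j$ and using the Cauchy--Schwarz inequality, we obtain $J|\bar v_{u+w}(x)-\bar v_u(x)|\le2\sqrt D+2D/w$. Since $Q^{u,2w}=\frac12(Q^{u,w}+Q^{u+w,w})$ and $g$ is arbitrary, the claim follows.
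\end{proof}

Put $\Lambda=\sqrt K+K/W$. The next lemma proves the maximal inequality up to an error of small mass.

\begin{lemma}\label{lem:weak}
Let $W\le T$ and $0<L\le T$. For each $x$ there is a measure $\mu$ of mass at most $2e^4T/L$ such that
\[
\sum_z\big(P^{u,W}(x,z)-\mu(z)\big)_+\le24\Lambda L/T\qquad(T\le u\le2T).
\]
\end{lemma}

\begin{proof}
Let $r=e^{-1/T}$ and $w_i=2^iW$, and let $i_*$ be the least $i\ge0$ with $w_i\ge L$. Let $S_0$ be the state space. Given $S_i$, let $Q_i$ be the restriction of $P$ to $S_i$, with its powers extended by zero. For $y\in S_i$, put
\[
G_i(y)=\sum_{t\ge0}r^tQ_i^t(y,y),\qquad g_i(y)=\sum_{0\le t<w_i}r^tQ_i^t(y,y),
\]
and define $S_{i+1}=\{y\in S_i:w_iG_i(y)<Lg_i(y)\}$. Then $S_{i_*+1}$ is empty, and
\begin{equation}\label{tele}
P^{u,W}=\sum_{i\le i_*}\big(Q_i^{u,w_i}-Q_{i+1}^{u,w_i}\big)+\sum_{i<i_*}\big(Q_{i+1}^{u,w_i}-Q_{i+1}^{u,2w_i}\big).
\end{equation}

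Consider the first sum. The sequence $a_t=r^t(Q_i^t-Q_{i+1}^t)(x,z)$ is the discounted weight of the paths in $S_i$ that meet $S_i\setminus S_{i+1}$. Split such a path at its first visit to this set, say at $y$, and at its last visit to $y$. This writes $(a_t)$ as a sum over $y\in S_i\setminus S_{i+1}$ of convolutions of $(r^tQ_i^t(y,y))_t$ with nonnegative sequences. By the strong Markov property, any $w_i$ consecutive terms of $(r^tQ_i^t(y,y))_t$ sum to at most $g_i(y)\le w_iG_i(y)/L$. Therefore
\[
\frac1{w_i}\sum_{t=u}^{u+w_i-1}a_t\le\frac1L\sum_{t\ge0}a_t .
\]
The indices on the left are at most $4T$. Summing over $i$, the $(x,z)$ entry of the first sum in \eqref{tele} is at most $\mu(z):=e^4L^{-1}\sum_tr^tP^t(x,z)$. This measure has mass at most $2e^4T/L$.

Consider a term of the second sum, with $w=w_i<L$. Its row $x$ vanishes unless $x\in S_{i+1}$. Let $J=\lfloor T/w\rfloor\ge T/(2w)$ and $y\in S_{i+1}$. If the $Q_i$-chain visits $y$ in block $j<J$, its expected discounted number of visits to $y$ in blocks $j$ and $j+1$ is at least $g_i(y)/e$. So the expected number of blocks $j<J$ in which it visits $y$ is at most $2eG_i(y)/g_i(y)\le6L/w$. The same bound holds for the $Q_{i+1}$-chain, which is killed earlier. Lemma~\ref{lem:smooth} thus applies with $D\le6KL/w$. Row $x$ of the second sum has $\ell^1$-norm at most
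\[
\frac2T\sum_{i<i_*}\Big(\sqrt{6KLw_i}+\frac{6KL}{w_i}\Big)\le\frac{24L}T\Big(\sqrt K+\frac KW\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Fix $P$ and $W$. Let $\Gamma\le K$ be the supremum of the left-hand side over $x$ and $T$. We bound the left-hand side for an interval $[T',2T']$. If $T'<4W$, the maximum is at most $W^{-1}\sum_{t=T'}^{2T'+W-1}P^t(x,z)$, which has mass at most $5$.

Otherwise let $T=\lfloor T'/4\rfloor\ge W$, so that $[T',2T']\subset[4T,16T]$. For $4T\le n\le16T$ and $T\le u<2T$, comparing the coefficients of the powers of $P$ gives the entrywise inequality
\[
P^{n,W}\le P^{u,W}\big(P^{n-u-W,W}+P^{n-u,W}\big).
\]
Both $n-u-W$ and $n-u$ lie in $[T,16T]$. The entrywise maximum $P^*=\max_{T\le v\le16T}P^{v,W}$ has row sums at most $4\Gamma$.

Lemma~\ref{lem:weak} with $L=T/(384\Lambda)$ gives $P^{u,W}(x,\cdot)\le\mu+\zeta_u$. Here $\mu$ has mass at most $768e^4\Lambda$, and each $\zeta_u\ge0$ has mass at most $1/16$. Averaging over $u$ yields
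\[
P^{n,W}(x,\cdot)\le\frac2T\sum_{v=T}^{16T}\mu P^{v,W}+\frac2T\sum_{u=T}^{2T-1}\zeta_uP^* .
\]
The right-hand side does not depend on $n$, and its mass is at most $C\Lambda+\Gamma/2$ with $C=32\cdot768e^4$. Hence $\Gamma\le C\Lambda+\Gamma/2$. Since $\Gamma$ is finite, $\Gamma\le2C\Lambda$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Assouad} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 296:1021--1024, 1983.

\bibitem{Duff} M.~O. Duff. \emph{Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes}. PhD thesis, University of Massachusetts Amherst, 2002.

\bibitem{HJW} Y.~Han, S.~Jana, and Y.~Wu. Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947.

\bibitem{LP} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. American Mathematical Society, second edition, 2017.

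\bibitem{Maran} D.~Maran, D.~Salaorni, and M.~Restelli. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862.

\bibitem{MSZ} J.~Milz, A.~Shapiro, and E.~Zhou. Stochastic optimal control with side information and Bayesian learning. arXiv:2602.22047.

\bibitem{NPZ} J.~Norris, Y.~Peres, and A.~Zhai. Surprise probabilities in Markov chains. \emph{Combin. Probab. Comput.}, 26(4):603--627, 2017. Numbering as in arXiv:1408.0822.

\bibitem{ORV} I.~Osband, D.~Russo, and B.~Van Roy. (More) efficient reinforcement learning via posterior sampling. In \emph{Advances in Neural Information Processing Systems 26}, 2013.

\bibitem{Pla} C.~Pla, H.~Richard, M.~Abeille, and V.~Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.

\bibitem{SZLW} A.~Shapiro, E.~Zhou, Y.~Lin, and Y.~Wang. Episodic Bayesian optimal control with unknown randomness distributions. arXiv:2308.08478.

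\bibitem{Strens} M.~Strens. A Bayesian framework for reinforcement learning. In \emph{Proceedings of the 17th International Conference on Machine Learning}, 2000.

\bibitem{XR} A.~Xu and M.~Raginsky. Minimum excess risk in Bayesian learning. arXiv:2012.14868.

\end{thebibliography}

\end{document}
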